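# The Exact Impact of Local Differential Privacy on Direct Disparity in Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on a locally privatized sensitive attribute is often deployed on the true one. Makhlouf, Stefanović, Arcolezi and Palamidessi proved that this cannot increase the difference in treatment between otherwise identical individuals, provided that the attribute is binary, the mechanism is randomized response, and the learner takes a majority vote in each cell of the data. We determine what happens for arbitrary mechanisms and for learners that share parameters across cells. For every convex learner with one unpenalized coefficient per group, every data distribution and every $\varepsilon$-locally private mechanism, the largest gap between group coefficients grows by a factor of at most $e^\varepsilon$. This factor is exact for each nontrivial mechanism, already for correctly specified logistic regression. The privacy level of a mechanism is therefore the logarithm of its worst-case amplification of disparity. For $k$-ary randomized response, we prove an averaged form of the bound that allows interactions with the other attributes. Finally, in logistic regression, binary randomized response always shrinks a baseline odds ratio of at most $17+12\sqrt2\approx 33.97$, and it can inflate any larger one.

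## 1 Introduction

Lenders, employers and hospitals train models on attributes, such as gender or ethnicity, that individuals may not wish to disclose. Local differential privacy (LDP) lets each individual randomize these attributes before reporting them. Since the noise weakens the link between the attribute and the outcome, one expects the trained model to discriminate less. Several experiments support this expectation [2, 3].

Makhlouf et al. [1] gave it a formal basis. They train on a binary attribute obfuscated by randomized response (RR), evaluate on the true data, and prove that conditional statistical disparity is sandwiched between zero and its value without privacy. Their learner predicts the majority label separately for each value of the attributes. Logistic regression, support vector machines and kernel methods work differently. Noise on the sensitive attribute changes the weights of the other attributes, and these in turn change the weight of the sensitive one. *Does privacy still reduce the model's dependence on the sensitive attribute, and if not, how much can it increase it?*

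We answer this question for convex learners. Let $D$ be the largest difference between the coefficients assigned to two groups without privacy, and let $D'$ be the same quantity under an $\varepsilon$-LDP mechanism. Our main result is

$$D'\le e^{\varepsilon}D .$$

It holds for any number of groups, any mechanism, any convex loss and any proxies, whether or not the model is correctly specified (Theorem 4.1). For every mechanism whose privacy level is exactly $\varepsilon>0$, the constant is the best possible (Theorem 4.2). Hence no such mechanism satisfies the sandwich property for all convex learners.

We then identify conditions under which privacy must help. For well-conditioned losses, every sufficiently private mechanism reduces $D$ (Theorem 4.3). For $k$-ary RR, we extend the main bound, in averaged form, to models with interactions (Theorem 4.4). For logistic regression with binary RR, we find the exact range of baseline odds ratios in which the sandwich property holds at all privacy levels (Theorem 4.5). The proofs are in Appendix A.

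## 2 Related Work

**Central differential privacy.** Bagdasaryan et al. [4] observed that private training can widen accuracy gaps between groups. Mangold et al. [5] bounded its effect on fairness by a quantity that vanishes with the sample size. The effect studied here persists with unlimited data.

**Local differential privacy.** The closest work is [1], from which we take the framework and the sandwich question. Arcolezi et al. [2] and Makhlouf et al. [3] study several sensitive attributes experimentally. Mozannar et al. [6] design fair learners that correct for the noise, whereas our learner is left unchanged. Ghoukasian and Asoodeh [7] prove that $k$-ary RR reduces the gap between the label rates of the groups, and they optimize the mechanism for this criterion. Their guarantee for classifiers concerns those that are optimal in the discrimination–accuracy trade-off. None of these works bounds the disparity of a general convex learner under a general mechanism.

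**Misclassified regressors.** In statistics, our setting is called nondifferential misclassification. Attenuation of a binary effect is classical for $2\times2$ tables [8], for least squares [9], and for effects that are fully conditioned on covariates [10]. With three or more categories, individual contrasts can move away from zero [11]. Xin et al. [12] express the coefficients of a linear model with one categorical regressor as mixtures of the true group effects. For logistic regression, Stefanski and Carroll [13] study small errors in continuous covariates, where attenuation is typical but can fail. Davidov et al. [14] derive bias formulas for $2\times2\times2$ tables. To our knowledge, neither the factor $e^\varepsilon$ nor the threshold $17+12\sqrt2$ appears in this literature.

## 3 Preliminaries and Notation

A record $(X,A,Y)$ consists of non-sensitive attributes $X$, a sensitive attribute $A$ and an outcome $Y$. Its distribution is arbitrary with finite support, for instance the empirical distribution of a dataset. We write $\mathcal X$ and $\mathcal A$ for the supports of $X$ and $A$, and $k=|\mathcal A|\ge2$. The attribute $A$ may be a tuple, and $X$ may contain proxies for it. We put $\sigma(s)=1/(1+e^{-s})$ and $s_+=\max(s,0)$.

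### 3.1 The framework

A model assigns a real score to each input $(x,a)$. The *baseline model* $h$ is trained on $(X,A,Y)$. The *LDP model* $h'$ is trained by the same algorithm on $(X,A',Y)$, where $A'$ is the obfuscated attribute. Both are evaluated on true inputs. As in [1, Lemma 4.1], the obfuscated data are represented by their expected frequencies, so sampling fluctuations are not part of the analysis.

### 3.2 Local Differential Privacy

A mechanism $Q$ reports $A'=b\in\mathcal A$ with probability $Q(b|A)$, independently of $(X,Y)$ given $A$. We assume that every value can be reported.

**Definition 1.** For $\varepsilon>0$, the mechanism $Q$ is *$\varepsilon$-LDP* if $Q(b|a)\le e^\varepsilon Q(b|a')$ for all $a,a',b$. All its entries are then positive. Its *privacy level* is $\varepsilon(Q)=\max_{a,a',b}\ln\bigl(Q(b|a)/Q(b|a')\bigr)$.

The $k$-ary RR mechanism [15, 16] reports the true value with probability $p=e^\varepsilon/(e^\varepsilon+k-1)$ and each other value with probability $q=e^{-\varepsilon}p$.

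### 3.3 Fairness

We call a model *additive* if $h(x,a)=g(x)+\theta_a$. We use the following metrics, with a prime for the LDP model.

- **Direct disparity.** For an additive model, $D=\max_a\theta_a-\min_a\theta_a$. This is the largest difference in score between two individuals who differ only in $A$. For $\mathcal A=\{0,1\}$ we also use the signed version $\delta=\theta_1-\theta_0$. In logistic regression, $e^\delta$ is the adjusted odds ratio between the groups.

- **Conditional statistical disparity.** A logistic model accepts $(x,a)$ with probability $\sigma(h(x,a))$, and $\mathrm{CSD}_x=\sigma(h(x,1))-\sigma(h(x,0))$. For an additive model, the largest such difference over all pairs of groups and all real values of $g(x)$ is $\tanh(D/4)$.

- **Statistical disparity.** For a logistic model, $\mathrm{SD}=\mathbb E[\sigma(h(X,A))\mid A=1]-\mathbb E[\sigma(h(X,A))\mid A=0]$.

## 4 Quantitative Analysis of the Impact of Privacy on Fairness

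A *convex learner* fits scores $g(x)+\theta(x,a)$ and is specified by three objects:

- a loss $\ell(s,y)$ that is finite and convex in $s\in\mathbb R$;
- a proper convex penalty $\Omega:\mathbb R^{\mathcal X}\to(-\infty,+\infty]$ on $g$;
- a linear space $\Theta$ of functions $\theta$, invariant under the map $(Q\theta)(x,a)=\sum_bQ(b|a)\theta(x,b)$.

The penalty encodes both the model class and the regularization. It covers linear and kernel models, ridge and lasso penalties, and convex constraints. The learner is *additive* if $\Theta$ consists of all functions of $a$ alone, in which case invariance holds for every $Q$. With the squared loss, $\Omega=0$ and unrestricted $\theta$, thresholding the score at $1/2$ gives the majority rule of [1].

**Assumption 4.1.** *The models $h=g+\theta$ and $h'=g'+\theta'$ minimize, respectively,*

$$J(g,\theta)=\mathbb E\,\ell\bigl(g(X)+\theta(X,A),Y\bigr)+\Omega(g),$$

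$$J'(g,\theta)=\mathbb E\sum_bQ(b|A)\,\ell\bigl(g(X)+\theta(X,b),Y\bigr)+\Omega(g).$$

**Assumption 4.2.** *If some minimizer of $J'$ ignores the sensitive attribute, then so does $h'$.*

The second assumption only breaks ties. It holds automatically for strictly convex losses, because $h'$ is then unique.

Throughout, $H=h(X,A)$ is the baseline score of a record, and $H_b=h'(X,b)$ is the score that the LDP model would give it in group $b$. The following lemma links the two models.

**Lemma 4.1.** *There are subgradients $r\in\partial\ell(H,Y)$ and $r_b\in\partial\ell(H_b,Y)$, depending on the record, such that for every $\mu\in\Theta$,*

$$\mathbb E[r\,\mu(X,A)]=0,\qquad \mathbb E\sum_bQ(b|A)(r_b-r)\,\mu(X,b)=0, \tag{1}$$

$$\mathbb E\sum_bQ(b|A)(r_b-r)\bigl(g'(X)-g(X)+\mu(X,b)\bigr)\le0. \tag{2}$$

For the logistic loss, $r=\sigma(H)-Y$ and $r_b=\sigma(H_b)-Y$. Each upper bound below comes from a suitable choice of $\mu$ in (2).

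### 4.1 Impact of LDP on direct disparity

For a general mechanism, the next lemma supplies this choice. Given $v\in\mathbb R^{\mathcal A}$, a nonempty set $S\subseteq\mathcal A$ is *upper* if $v_b\ge v_c$ whenever $b\in S$ and $c\notin S$. *Lower* sets are defined by the reverse inequality.

**Lemma 4.2.** *Let $Q$ be $\varepsilon$-LDP, and let $v\in[0,1]^{\mathcal A}$ take both values $0$ and $1$. There is $u\in\mathbb R^{\mathcal A}$ such that, for every $a$, every upper set $S$ and every lower set $T$,*

$$\sum_{b\in S}Q(b|a)\bigl(u_b-\min_Sv\bigr)\ge0,\qquad \sum_{b\in T}Q(b|a)\bigl(\max_Tv-e^{-\varepsilon}-u_b\bigr)\ge0 .$$

**Theorem 4.1 (Impact of LDP on $D$).** *For every data distribution, every additive convex learner and every $\varepsilon$-LDP mechanism,*

$$D'\le e^\varepsilon D .$$

**Theorem 4.2 (Tightness for each mechanism).** *Let $0<\varepsilon(Q)<\infty$ and $0<K<e^{\varepsilon(Q)}$. There is a distribution with $X\in\mathbb R^2$ on which unregularized additive logistic regression is correctly specified, both fitted models are unique, and $D'>KD>0$.*

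Amplification requires either weak privacy or a loss whose curvature varies.

**Theorem 4.3 (Impact of LDP on $D$. Well-conditioned losses).** *Consider an additive convex learner and an $\varepsilon$-LDP mechanism. Suppose that $\ell(\cdot,y)$ has a $\Lambda$-Lipschitz derivative and is $\alpha$-strongly convex on an interval containing the scores of $h'$. Then*

$$D'\le\frac{\Lambda}{2\alpha}(e^\varepsilon-1)\,D .$$

**Discussion.** For every mechanism with $0<\varepsilon(Q)<\infty$, Theorems 4.1 and 4.2 give

$$\varepsilon(Q)=\ln\,\sup\frac{D'}{D},$$

where the supremum is over distributions and additive convex learners with $D>0$. Thus the worst case depends on the mechanism only through its privacy level. For example, when several attributes are obfuscated and each combination has its own coefficient, the independent and combined protocols of [3] have the same worst case at the same total budget.

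In a logistic model, concavity gives $\tanh(D'/4)\le e^\varepsilon\tanh(D/4)$, so the bound also applies to the worst-case conditional statistical disparity. For least squares we have $\Lambda=\alpha$, and Theorem 4.3 gives $D'\le D$ for every mechanism with $\varepsilon\le\ln3$.

### 4.2 Impact of LDP on models with interactions

We now let the effect of the group depend on $x$, and take $Q$ to be $k$-ary RR. Invariance of $\Theta$ then means closure under averaging over $a$. This allows group-specific slopes, a separate model for each group, or main effects of several sensitive attributes.

For a differentiable loss, define the weights

$$\omega(x,b,c)=\mathbb E\bigl[\mathbf 1_{X=x}\,Q(b|A)\,Q(c|A)\,(r_b-r_c)_+\bigr].$$

A weight is positive only where the LDP model favors group $b$ over group $c$. For the logistic loss, $r_b-r_c$ is the conditional statistical disparity of the LDP model between these groups.

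**Theorem 4.4 (Impact of $k$-ary RR with interactions).** *For every data distribution and every convex learner with a differentiable loss,*

$$0\le\sum_{x,b,c}\omega(x,b,c)\bigl(h'(x,b)-h'(x,c)\bigr)\le e^\varepsilon\sum_{x,b,c}\omega(x,b,c)\bigl(h(x,b)-h(x,c)\bigr).$$

**Discussion.** On average over the comparisons in which the LDP model discriminates, the baseline already discriminated in the same direction, by at least a fraction $e^{-\varepsilon}$ as much. For two groups, an additive learner and a strictly convex differentiable loss, the theorem says that $\delta'$ lies between $0$ and $e^\varepsilon\delta$.

### 4.3 Impact of LDP on logistic regression

We return to a binary attribute under RR. If $\delta=0$, then $\delta'=0$ by Theorem 4.1. Otherwise, we name the groups so that $\delta>0$.

**Theorem 4.5 (Impact of RR on logistic regression).** *Consider an additive learner with the logistic loss and any convex penalty $\Omega$.*

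1. *For every distribution and every $\varepsilon>0$, we have $0\le\delta'\le e^\varepsilon\delta$. The acceptance rate of group $1$ does not increase, and that of group $0$ does not decrease. In particular, $\mathrm{SD}'\le\mathrm{SD}$.*
2. *If $e^\delta\le17+12\sqrt2$, then $\delta'<\delta$, for every distribution and every $\varepsilon>0$.*
3. *For every $R>17+12\sqrt2$, there are $\varepsilon>0$ and a correctly specified, unregularized instance with $e^\delta=R$ and $\delta'>\delta$.*

**Discussion.** Part 1 is the counterpart of [1, Theorem 4.3]. It does not need the uniform discrimination assumption that is imposed there on the data. As in [1], the inequality is signed, and $|\mathrm{SD}'|$ is not bounded by $|\mathrm{SD}|$.

Part 2 gives the sandwich property for all odds ratios up to about $34$, whatever the proxies. Part 3 shows that the familiar rule, that misclassifying a binary regressor biases its coefficient toward zero, fails for multiple logistic regression beyond exactly this point.

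## 5 A Synthetic Dataset and Discussion

The logistic examples in the appendix use probabilities close to $0$ or $1$. With the hinge loss, amplification already occurs in the dataset of Table 1, which can be solved by hand.

**Table 1.** Counts in a synthetic dataset of 50 records.

| | | $X=0$ | $X=1$ | $X=2$ |
|---|---|---|---|---|
| $Y=1$ | $A=1$ | 0 | 11 | 0 |
| | $A=0$ | 1 | 0 | 1 |
| $Y=0$ | $A=1$ | 0 | 1 | 0 |
| | $A=0$ | 6 | 0 | 30 |

We fit scores $wx+\theta_a$ without regularization. A cell with $n_1$ positive labels, $n_0$ negative labels and score $s$ costs $n_1(1-s)_++n_0(1+s)_+$. The baseline can optimize its three occupied cells separately. Its unique solution is $h(x,a)=2a-1$, so $D=2$.

Under RR with $\varepsilon=\ln3$, the solution is $h'(x,a)=4a-2x-1$, so $D'=4$. Table 2 certifies this.

**Table 2.** Obfuscated cells, with expected counts multiplied by 4.

| $(X,A')$ | $(0,0)$ | $(1,0)$ | $(2,0)$ | $(0,1)$ | $(1,1)$ | $(2,1)$ |
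|---|---|---|---|---|---|---|
| $(n_1,n_0)$ | $(3,18)$ | $(11,1)$ | $(3,90)$ | $(1,6)$ | $(33,3)$ | $(1,30)$ |
| Score | $-1$ | $-3$ | $-5$ | $3$ | $1$ | $-1$ |
| Subgradient | $14$ | $-11$ | $-3$ | $6$ | $-29$ | $23$ |

The subgradients sum to zero within each reported group, and their sum weighted by $X$ is zero. Hence $h'$ is optimal. In the three cells with score $\pm1$, they lie in the interior of the subdifferential. Every minimizer therefore has these three scores, which determine $h'$. Privacy has doubled the direct disparity, within the factor $3$ allowed by Theorem 4.1.

## 6 Conclusion

For additive convex learners, the worst-case amplification of direct disparity by a nontrivial LDP mechanism is exactly the exponential of its privacy level. Reduction is guaranteed for well-conditioned losses under strong privacy, and for logistic regression under binary RR up to the sharp odds ratio $17+12\sqrt2$.

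These results concern scores and acceptance probabilities, unpenalized group terms, and expected frequencies. They do not bound the size of disparities in thresholded decisions or in equal opportunity, and they do not cover non-convex learners. The analogue of Theorem 4.5 for three or more groups remains open.

## Appendix A: Proofs

We use two standard facts. First, the subdifferential sum and affine chain rules hold when all but one of the convex summands are finite everywhere [17, Theorems 23.8 and 23.9]. Second, finite convex functions on $\mathbb R^n$ that converge pointwise to a finite limit converge uniformly on compact sets [17, Theorem 10.8]. If the limit has a unique minimizer, their minimizers therefore converge to it.

### A.1 Proofs of the general bounds

**Proof of Lemma 4.1.** Optimality of $(g,\theta)$ gives subgradients $r$ such that $\mathbb E[r\mu(X,A)]=0$ for all $\mu\in\Theta$, and

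$$\Omega(g')\ge\Omega(g)-\mathbb E[r\,(g'-g)(X)].$$

Optimality of $(g',\theta')$ gives subgradients $r_b$ such that $\mathbb E\sum_bQ(b|A)r_b\,\mu(X,b)=0$ for all $\mu\in\Theta$, and

$$\Omega(g)\ge\Omega(g')+\mathbb E\sum_bQ(b|A)r_b\,(g'-g)(X).$$

Applying the first identity to $Q\mu$ and subtracting it from the second gives (1). Adding the two inequalities gives (2) for $\mu=0$, and (1) extends it to every $\mu$. ∎

**Proof of Lemma 4.2.** Put $\eta=e^{-\varepsilon}$ and $w=1-v$. Fix indices $\top,\bot$ with $v_\top=1$ and $v_\bot=0$. For a row $\pi=Q(\cdot|a)$, write $\pi(f)=\sum_b\pi_bf_b$. Any two rows satisfy $\pi\ge\eta\tilde\pi$.

Let $V_-$ and $V_+$ be the minimum and maximum of $\pi(v)$ over the rows. The minimum and maximum of $\pi(w)$ are $W_-=1-V_+$ and $W_+=1-V_-$. Define

$$\xi=\eta\,\frac{W_--\eta W_+}{1-\eta}\ge0,\qquad \zeta=\eta\,\frac{V_--\eta V_+}{1-\eta}\ge0 .$$

Let $\nu_b=\min_aQ(b|a)$, so that $1\le\pi_b/\nu_b\le1/\eta$. Set

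$$u_b=v_b-\eta w_b+\frac{\xi}{\nu_\top}\mathbf 1_{b=\top}-\frac{\zeta}{\nu_\bot}\mathbf 1_{b=\bot}.$$

Exchanging $v$ with $w$ and $\top$ with $\bot$ replaces $u$ by $1-\eta-u$ and exchanges the two claims. It therefore suffices to treat an upper set $S$. Fix a row $\pi$.

*Case $\bot\in S$.* Here $\min_Sv=0$, and every $b\notin S$ has $v_b=0$ and $u_b=-\eta$. The sum is thus at least

$$\pi(u)\ge V_--\eta W_++\xi-\frac\zeta\eta=\frac{\eta\,[(W_-+V_+)-(V_-+W_+)]}{1-\eta}=0 .$$

*Case $\bot,\top\notin S$.* Every $b\in S$ has $u_b=v_b=1$, so the sum is zero.

*Case $\top\in S$, $\bot\notin S$.* Put $s=\max_Sw$ and $F_b=\mathbf 1_{b\in S}\bigl((1+\eta)w_b-s\bigr)$. The sum equals $\xi\pi_\top/\nu_\top-\pi(F)$, so it suffices to show $\pi(F)\le\xi$. Since $w\le s$ on $S$ and $w\ge s$ outside $S$,

$$F\le\eta s\qquad\text{and}\qquad F\le(1+\eta)w-s .$$

Let $\pi^-$ and $\pi^+$ be rows attaining $W_-$ and $W_+$. Then $\kappa=(\pi^--\eta\pi^+)/(1-\eta)$ is a probability vector with $\eta\,\kappa(w)=\xi$. From $\pi^+\ge\eta\pi^-$ we get $\kappa\le(1+\eta)\pi^-$, and hence $\pi\ge\eta\pi^-\ge\frac{\eta}{1+\eta}\kappa$. The nonnegative vector $\pi-\frac{\eta}{1+\eta}\kappa$ has mass $1/(1+\eta)$. Applying the first bound on $F$ to this vector and the second to $\kappa$ gives

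$$\pi(F)\le\frac{\eta s}{1+\eta}+\frac{\eta}{1+\eta}\bigl((1+\eta)\kappa(w)-s\bigr)=\xi . \qquad ∎$$

**Proof of Theorem 4.1.** Put $\eta=e^{-\varepsilon}$ and suppose that $D<\eta D'$. Choose a constant $c$ such that $0<\theta_a-c<\eta D'$ for all $a$. Let $m=\min_b\theta'_b$ and $v_b=(\theta'_b-m)/D'$, and take $u$ from Lemma 4.2.

Apply (2) with $\mu_b=D'u_b+m-c$. With $t=(H-g'(X)-m)/D'$, it reads $\mathbb EZ\le0$, where

$$Z=\sum_bQ(b|A)(r_b-r)z_b,\qquad z_b=D'(u_b-t)+\theta_A-c .$$

Note that $H_b-H=D'(v_b-t)$. Fix a record, and for $s>0$ let $S_s=\{b:r_b-r>s\}$ and $T_s=\{b:r-r_b>s\}$. Then

$$Z=\int_0^\infty\Bigl(\sum_{b\in S_s}Q(b|A)z_b-\sum_{b\in T_s}Q(b|A)z_b\Bigr)ds .$$

Subgradients of a convex function are monotone. A nonempty $S_s$ is therefore an upper set with $t\le\min_{S_s}v$, and Lemma 4.2 gives

$$\sum_{b\in S_s}Q(b|A)z_b\ge(\theta_A-c)\,Q(S_s|A)>0 .$$

Likewise, a nonempty $T_s$ is a lower set with $t\ge\max_{T_s}v$, and

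$$-\sum_{b\in T_s}Q(b|A)z_b\ge\bigl(\eta D'-(\theta_A-c)\bigr)\,Q(T_s|A)>0 .$$

Hence $Z\ge0$, with equality only if $r_b=r$ for all $b$. Since $\mathbb EZ\le0$, this equality holds for every record.

In particular, $r$ is a subgradient at the lowest LDP score $g'(X)+m$, so

$$\ell(H_b,Y)\ge\ell(g'(X)+m,Y)+r\,(\theta'_b-m).$$

By (1), $\mathbb E[Q(b|A)r]=0$ for each $b$. Averaging therefore gives $J'(g',\theta')\ge J'(g',m)$. Thus a minimizer of $J'$ ignores the sensitive attribute. Assumption 4.2 yields $D'=0$, a contradiction. ∎

**Proof of Theorem 4.3.** Choose $c$ with $|\theta_a-c|\le D/2$ for all $a$, and put $m=\mathbb E\sum_bQ(b|A)|r_b-r|$. Jensen's inequality, the Lipschitz bound, and (2) with $\mu_b=\theta'_b-c$ give

$$\frac{m^2}{\Lambda}\le\mathbb E\sum_bQ(b|A)(r_b-r)(H_b-H)\le\frac D2\,m .$$

Hence $m\le\Lambda D/2$.

Let $\top$ and $\bot$ index the largest and smallest $\theta'_b$. By (1), $\mathbb E[Q(b|A)(r_b-r)]=0$ for each $b$, and $Q(b|A)$ varies by a factor of at most $e^\varepsilon$. Therefore $\mathbb E(r_\top-r)_+\le e^\varepsilon\,\mathbb E(r-r_\top)_+$ and $\mathbb E(r-r_\bot)_+\le e^\varepsilon\,\mathbb E(r_\bot-r)_+$. It follows that

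$$\alpha D'\le\mathbb E(r_\top-r_\bot)\le(e^\varepsilon-1)\,\mathbb E\bigl[(r-r_\top)_++(r_\bot-r)_+\bigr]\le(e^\varepsilon-1)\,m .$$

The last step holds because the bracket is the distance from $r$ to the interval $[r_\bot,r_\top]$, which contains every $r_b$. ∎

**Proof of Theorem 4.4.** Let $\bar r=\sum_bQ(b|A)r_b$. For a function $\psi$ on $\mathcal X\times\mathcal A$, put

$$B(\psi)=\mathbb E\sum_bQ(b|A)(r_b-\bar r)\,\psi(X,b)=\sum_{x,b,c}\omega(x,b,c)\bigl(\psi(x,b)-\psi(x,c)\bigr).$$

The second equality is the pairwise formula for a covariance. The functional $B$ vanishes on functions of $x$ alone, so $B(Q\psi)=(p-q)B(\psi)$.

The map $Q$ is injective, hence invertible on $\Theta$. For $\psi\in\Theta$, apply (2) with $\mu=Q^{-1}(\theta'-\theta+\psi)$, and split $r_b-r=(\bar r-r)+(r_b-\bar r)$. This gives

$$\frac{B(h')-B(h)+B(\psi)}{p-q}\le\mathbb E\bigl[(r-\bar r)(H_A-H+\psi(X,A))\bigr]. \tag{3}$$

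Fix a record. The derivative of a differentiable convex function is continuous, so there is a score $t$ at which the derivative of $\ell(\cdot,Y)$ equals $\bar r$. By monotonicity,

$$\sum_bQ(b|A)(r_b-\bar r)H_b=\sum_bQ(b|A)(r_b-\bar r)(H_b-t)\ge p\,(r_A-\bar r)(H_A-t)\ge0 .$$

In particular, $B(h')\ge0$. If $(r-\bar r)(H_A-H)>0$, then $H$ lies between $t$ and $H_A$, and so $r$ lies between $\bar r$ and $r_A$. In all cases, therefore,

$$(r-\bar r)(H_A-H)\le(r_A-\bar r)(H_A-t).$$

With $\psi=0$, inequality (3) now gives $(B(h')-B(h))/(p-q)\le B(h')/p$. This rearranges to $B(h')\le(p/q)B(h)=e^\varepsilon B(h)$. ∎

### A.2 Proof of tightness

We describe a distribution by the unnormalized weights of its cells $(x,a)$. An *offset example* is a distribution in which $X=(o,z)\in\mathbb R^2$, $\mathbb P[Y=1\mid X,A]=\sigma(o+\theta_A)$, and $z$ takes two different values within some group $a_0$.

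For such an example, let $(w^\circ,\theta^\circ)$ minimize the obfuscated logistic objective over the scores $o+wz+\vartheta_b$, with the coefficient of $o$ held at $1$. The minimizer exists and is unique, because both labels and all reports occur in every cell and $z$ is not constant. The next lemma frees the coefficient of $o$.

**Lemma A.1.** *Given an offset example, there are correctly specified distributions on which unregularized additive logistic regression has unique fitted models, baseline coefficients $\theta$, and LDP coefficients arbitrarily close to $\theta^\circ$.*

**Proof.** Add to group $a_0$ a cell with $(o,z)=(-N,0)$, weight $e^N/\sqrt N$, and labels that follow the same logistic law. Fit the scores $co+wz+\vartheta_b$. For large $N$, group $a_0$ contains three affinely independent points. Both fits are then unique, and the baseline is $(1,0,\theta)$.

Up to normalization and an additive constant, the LDP objective is $J_0+\Pi_N$. Here $J_0\ge0$ comes from the original cells, and

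$$\Pi_N=\frac{e^N}{\sqrt N}\sum_bQ(b|a_0)\,G_N(\vartheta_b-cN),\qquad G_N(t)=\int_{s_N}^t\bigl(\sigma(s)-\sigma(s_N)\bigr)ds,$$

with $s_N=\theta_{a_0}-N$. The function $G_N$ is convex and nonnegative, and it vanishes at $s_N$. Within any fixed distance of $s_N$, its second derivative is of order $e^{-N}$.

It follows that $\Pi_N\to0$ at the point $v^\circ=(1,w^\circ,\theta^\circ)$. By convexity, it also follows that $G_N(t)\ge c_0e^{-N}|t-s_N|$ for $|t-s_N|\ge1$, where $c_0>0$ is independent of $N$. Thus $\Pi_N\to\infty$ uniformly on bounded sets on which $|c-1|$ is bounded away from zero.

Fix a sphere centered at $v^\circ$. On its intersection with $\{c=1\}$ we have $J_0>J_0(v^\circ)$. By compactness, there is $\rho>0$ such that $J_0\ge J_0(v^\circ)+\rho$ at all points of the sphere with $|c-1|\le\rho$. On the rest of the sphere, $\Pi_N\to\infty$ uniformly. For large $N$, the convex function $J_0+\Pi_N$ is therefore larger on the whole sphere than at its center, so its minimizer lies inside. The radius was arbitrary. ∎

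**Proof of Theorem 4.2.** Name two groups $0$ and $1$ so that the ratios $\lambda_b=Q(b|1)/Q(b|0)$ have minimum $e^{-\varepsilon(Q)}$. Choose $\gamma\in(e^{-\varepsilon(Q)},1)$, different from every $\lambda_b$, with $1/\gamma>K$. Since $\sum_bQ(b|0)\lambda_b=1$, there are ratios on both sides of $\gamma$. Fix $M>\max_b\lambda_b$.

Put $n(w)=\gamma+(1-\gamma)w$, and consider the convex function

$$F(w,\vartheta)=\sum_bQ(b|0)\bigl[\lambda_b(n(w)-\vartheta_b)_++\gamma(\vartheta_b)_++M(\vartheta_b-w)_+\bigr].$$

For fixed $w>0$, each bracket has a unique minimizer. It is $\vartheta_b=0$ if $\lambda_b<\gamma$, and $\vartheta_b=\min(w,n(w))$ if $\lambda_b>\gamma$. Hence

$$\min_\vartheta F=n(w)-c_1\min(w,n(w)),\qquad c_1=\sum_bQ(b|0)(\lambda_b-\gamma)_+\in(1-\gamma,1).$$

This has slope $1-\gamma-c_1<0$ on $(0,1)$ and slope $(1-c_1)(1-\gamma)>0$ on $(1,\infty)$. By convexity, $F$ has the unique global minimizer $w=1$, $\vartheta_b=\mathbf 1_{\lambda_b>\gamma}$.

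For large $T$, form an offset example with $\theta_1=\gamma T$, with $\theta_a=0$ for $a\ne1$, and with the following cells.

| Group | $o$ | $z$ | Weight |
|---|---|---|---|
| $1$ | $\sqrt T-\gamma T$ | $-(1-\gamma)$ | $1$ |
| $0$ | $-\sqrt T$ | $0$ | $\gamma$ |
| $0$ | $-\sqrt T$ | $-1$ | $M$ |
| Each other group | $0$ | $0$ | $1/T$ |

Evaluate its obfuscated objective at the parameters $(Tw,T\vartheta)$ and divide by $T$. The probability of $Y=1$ tends to $1$ in the first cell and to $0$ in the next two. Since $T^{-1}\ln(1+e^{Ts+O(\sqrt T)})\to s_+$, the result converges pointwise to $F$. The minimizers converge as well, so

$$\frac{\max_b\theta^\circ_b-\min_b\theta^\circ_b}{T}\to1 .$$

The baseline disparity is $\gamma T$, so the ratio tends to $1/\gamma>K$. Fix a large $T$ and apply Lemma A.1. ∎

### A.3 Proofs for logistic regression

Let $\tau=3+2\sqrt2$. Then $\tau^2=17+12\sqrt2$ and $\tau+1/\tau=6$. Consequently,

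$$(1+s)^2\le8s\quad\text{for }1/\tau\le s\le\tau, \tag{4}$$

with equality at the endpoints.

**Lemma A.2.** *For $0<\lambda<1/2$ and $0\le x\le\tau$,*

$$\Bigl(1+\frac{e^{\lambda x}-1}{\lambda}\Bigr)(\tau-x)\le2\tau\,\frac{1-\lambda}{1-2\lambda}.$$

**Proof.** The right side is $2\tau+\sum_{n\ge1}2^n\tau\lambda^n$. With $x_0=1+\sqrt2$, the left side is

$$2\tau-(x-x_0)^2+\sum_{n\ge1}f_n(x)\lambda^n,\qquad f_n(x)=\frac{x^{n+1}(\tau-x)}{(n+1)!}.$$

The function $f_1$ increases on $[0,x_0]$, satisfies $f_1(x_0)<10$, and has derivative at most $\tau^2/6<6$. Hence

$$\lambda f_1(x)-(x-x_0)^2\le10\lambda+6\lambda(x-x_0)_+-(x-x_0)^2\le10\lambda+9\lambda^2 .$$

Next, $f_2\le27\tau^4/1536<21$, and $f_{n+1}\le\frac32f_n$ for $n\ge2$. Thus $f_3<32$, and $f_n\le2^n\tau$ for $n\ge4$. Since $2\tau>11$, $4\tau>23$ and $8\tau>46$, the right side exceeds the left by at least $\lambda(1-7\lambda+14\lambda^2)$. This quantity is positive. ∎

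**Proof of Theorem 4.5.** Put $C=r_1-r_0=\sigma(H_1)-\sigma(H_0)$, which has the sign of $\delta'$. For a function $\psi$ of $a$ alone, $B(\psi)=pq\,\mathbb E[C]\,(\psi_1-\psi_0)$.

*Part 1.* Theorem 4.4 gives $0\le\mathbb E[C]\,\delta'\le e^\varepsilon\,\mathbb E[C]\,\delta$. Since $\delta>0$, this implies $0\le\delta'\le e^\varepsilon\delta$.

Let $m_a=\mathbb E[\mathbf 1_{A=a}(\sigma(H)-\sigma(H_a))]$ and $c_a=\mathbb E[\mathbf 1_{A=a}C]\ge0$. Taking indicator functions in (1) gives $pm_1+qm_0=qc_0$ and $qm_1+pm_0=-qc_1$. Therefore

$$m_1=\frac{q(pc_0+qc_1)}{p-q}\ge0,\qquad m_0=-\frac{q(pc_1+qc_0)}{p-q}\le0,$$

which are the claims about acceptance rates.

*Part 2.* Let $R=e^\delta\le\tau^2$, and suppose that $L=\delta'-\delta\ge0$. Then $C>0$. Put $\lambda=q(1-1/R)\in(0,q)$ and $\beta=\tau\lambda$. Inequality (3) with $\psi_a=(2a-1)\beta$ reads

$$\frac{pq}{p-q}(L+2\beta)\,\mathbb E[C]\le\mathbb E\bigl[(r-\bar r)(H_A-H+\psi_A)\bigr]. \tag{5}$$

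We show that the opposite strict inequality holds for each record. Negating all scores and exchanging the groups preserves both integrands, so we may assume $A=1$.

Put $j=H-H_1$, $y=e^{H_1}$ and $R'=e^{\delta'}$. Then $r-\bar r=C(q+G)$, where

$$G=\frac{\sigma(H_1+j)-\sigma(H_1)}{C}=\frac{e^j-1}{R'-1}\cdot\frac{R'+y}{1+e^jy}.$$

It remains to prove

$$(q+G)(\beta-j)<\frac{p}{p-q}\,q\,(L+2\beta). \tag{6}$$

If $j>\beta$, then $G>0$. If $j<-\delta'$, then $G<-1$. In both cases the left side of (6) is negative. For the remaining values of $j$, the factor $(R'+y)/(1+e^jy)$ lies in $[e^{-j},R']$, and there are three cases.

- *Case $-L\le j\le0$.* Here $G\le0$, so the left side is at most $q(\beta+L)$.

- *Case $-\delta'\le j<-L$.* Put $s=-j-L\in(0,\delta]$. Then
$$-G\ge\frac{e^{-j}-1}{R'-1}=\frac{e^s-e^{-L}}{R-e^{-L}}\ge\frac{e^s-1}{R-1}\ge\frac{s}{R-1}.$$
The left side of (6) is therefore at most
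$$\frac{(q(R-1)-s)(\beta+s)}{R-1}+qL\le\frac{(q(R-1)+\beta)^2}{4(R-1)}+qL\le2q\beta+qL .$$
The last step is (4), applied to $q(R-1)/\beta=R/\tau$.

- *Case $0\le j\le\beta$.* Here $G\le(e^j-1)\frac{R'}{R'-1}\le(e^j-1)\frac{R}{R-1}=q(e^j-1)/\lambda$. By Lemma A.2 with $x=j/\lambda$, the left side of (6) is at most
$$2q\beta\,\frac{1-\lambda}{1-2\lambda}<2q\beta\,\frac{1-q}{1-2q}=2q\beta\,\frac{p}{p-q}.$$

Since $p/(p-q)>1$ and $\beta>0$, inequality (6) holds in every case. This contradicts (5), so $\delta'<\delta$.

*Part 3.* Let $\delta=\ln R$. As $t$ ranges over $\mathbb R$, the quantity

$$d(t)=\frac{\sigma(t)-\sigma(t-\delta)}{\sigma'(t)}=\frac{R-1}{\sigma(t)+R(1-\sigma(t))}$$

ranges over $\bigl((R-1)/R,\,R-1\bigr)$. We can therefore choose $t_1,t_2$ such that $d_i=d(t_i)$ satisfy $s:=d_2/d_1>\tau^2$.

Let $\langle\cdot\rangle$ denote the average over $i=1,2$ with weights $s/(s+1)$ and $1/(s+1)$. These are the extremal weights in the classical Kantorovich inequality. With $\|d\|=\langle d^2\rangle^{1/2}$,

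$$\kappa:=\frac{\langle d\rangle}{\|d\|}=\frac{2\sqrt s}{1+s}<\frac13 .$$

Put $o_i=t_i-\delta/2$ and $z_i=1-d_i/\|d\|$. Choose $W_i$ so that $W_i\sigma'(t_i)$ is the $i$-th averaging weight. Form the offset example with $\theta_1=-\theta_0=\delta/2$, in which group $1$ has the cells $(o_i,z_i)$ and group $0$ has the cells $(-o_i,-z_i)$, each with weight $W_i$.

By symmetry and uniqueness, $\theta^\circ_1=-\theta^\circ_0=:b$. Write $w=w^\circ$ and $E_i^\pm=\sigma(o_i+wz_i\pm b)-\sigma(t_i)$. The optimality conditions are

$$\sum_iW_iz_i\,(pE_i^++qE_i^-)=0,\qquad\sum_iW_i\,(pE_i^+-qE_i^-)=0 .$$

At $q=0$, the solution is $(w,b)=(0,\delta/2)$. The Jacobian there is positive definite because $z_1\ne z_2$. By the implicit function theorem, the derivatives $\dot w,\dot b$ with respect to $q$ at $q=0$ exist and satisfy

$$\langle z(\dot wz+\dot b-d)\rangle=0,\qquad\langle\dot wz+\dot b+d\rangle=0 .$$

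We have $\langle z\rangle=1-\kappa$, $\langle z^2\rangle=2(1-\kappa)$ and $\langle zd\rangle=-(1-\kappa)\|d\|$. The two equations become $2\dot w+\dot b+\|d\|=0$ and $(1-\kappa)\dot w+\dot b+\kappa\|d\|=0$, so

$$\dot b=\|d\|\,\frac{1-3\kappa}{1+\kappa}>0 .$$

Thus $\theta_1^\circ-\theta_0^\circ>\delta$ for all sufficiently small $q>0$. Fix such a $q$, set $\varepsilon=\ln(p/q)$, and apply Lemma A.1. ∎
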